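\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Rcs}{R_\mathrm{CS}}
\newcommand{\Rub}{R_\mathrm{UB}}
\newcommand{\Rpdf}{R_\mathrm{PDF}}
\newcommand{\Rdcf}{R_\mathrm{DCF}}

\begin{document}
\title{The Capacity of the Full-Duplex MIMO Relay Channel\\
to Within 0.31 Bit per Antenna}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upper and lower bounds are compared for the full-duplex complex Gaussian relay channel with independent noises, in which the sender has $t_1$ antennas, the relay has $r_2$ receiving and $t_2$ transmitting antennas, and the receiver has $r_3$ antennas. For all channel gains and powers, a combination of decode--forward and compress--forward is shown to achieve within $0.31\min(t_1,r_2,r_3)$ bits of an upper bound given by a convex program. If $t_2\le r_2$, the constant $0.31$ can be replaced by $1/4$. This improves the $\min(t_1,r_2)$-bit approximation of Jin and Kim. The same scheme achieves within $0.72\min(t_1,r_2,r_3)$ bits of the cutset bound, which on some channels exceeds the capacity by more than $0.4\min(t_1,r_2,r_3)$ bits.
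\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen~\cite{vdM}, a third node helps a sender deliver a message to a receiver. Cover and El Gamal~\cite{CEG} gave the cutset upper bound on its capacity, the decode--forward and compress--forward lower bounds, and a lower bound that superposes the two schemes. No formula for the capacity is known in general; a recently proposed characterization~\cite{Ponniah} was followed by a counterexample~\cite{Shiu}. For Gaussian channels, much effort has therefore gone into approximations whose error does not depend on the channel gains.

For the complex Gaussian relay channel, the main approximations are the following.
\begin{itemize}
\item With single antennas, partial decode--forward and compress--forward each come within one bit of the cutset bound~\cite{ADT,CCL}.
\item With multiple antennas (MIMO), Jin and Kim~\cite[Th.~1]{JK} showed that partial decode--forward comes within $\min(t_1,r_2)$ bits of the cutset bound, where $t_1$ and $r_2$ count the antennas of the sender and the receiving antennas of the relay.
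\end{itemize}
To our knowledge, the second result is still the best approximation available for the general full-duplex MIMO relay channel. We ask how much of this gap can be removed.

Both bounds have received further attention. Gerdes, Hellings, Weiland, and Utschick~\cite{GHWU} proved that Gaussian inputs are optimal for partial decode--forward, and Hellings, Gest, Wiegart, and Utschick~\cite{HGWU} evaluated its rate through generalized eigenvalues. Ayoughi and Yu~\cite{AY} obtained a gap of one bit per antenna for compress--forward when the relay has a digital link and the noises are correlated. On the converse side, Wu and \"Ozg\"ur~\cite{WO} showed that the cutset bound is loose for the scalar Gaussian channel with a digital relay link. Wu, Barnes, and \"Ozg\"ur~\cite{WBO} sharpened that converse, and Bai, Wu, and \"Ozg\"ur~\cite{BWO} rederived it by optimal transport. Closest to our converse is the strengthened cutset bound of El Gamal, Gohari, and Nair~\cite{EGN}, which builds on~\cite{GN} and which they evaluated for single-antenna Gaussian channels.

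This paper brings these converse methods to the full-duplex MIMO channel and matches them with the superposition scheme of~\cite{CEG}. With $m=\min(t_1,r_2,r_3)$, where $r_3$ counts the antennas of the receiver, our contributions are as follows.
\begin{itemize}
\item We give an upper bound on the capacity in the form of a convex program (Proposition~\ref{prop:ub}).
\item We show that this bound is achievable to within $0.31m$ bits, and to within $m/4$ bits if the relay has no more transmitting than receiving antennas (Theorem~\ref{thm:main}).
\item The cutset bound is achievable to within $0.72m$ bits (Theorem~\ref{thm:cs}).
\item Both bounds of~\cite{JK} have to be replaced to reach the accuracy of Theorem~\ref{thm:main}. The worst-case loss of partial decode--forward is exactly $m$ bits (Proposition~\ref{prop:pdf}), and the cutset bound can exceed the capacity by more than $0.4m$ bits (Proposition~\ref{prop:loose}).
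\end{itemize}
Two steps carry the comparison. The first converts the upper bound into a coding scheme by at most $m$ rank-one changes, each of which is a scalar problem. The second bounds the coherent gain that the relay gives up when it sends a compression index unknown to the sender.

Section~\ref{sec:setup} states the bounds and the results. Section~\ref{sec:ub} treats the upper bound, and Section~\ref{sec:dcf} the lower bound and the gaps. Section~\ref{sec:comp} comments on computation. Two scalar lemmas are proved in the Appendix.

Logarithms are to base $2$, except for $\ln$, and $\log^+x=\max(\log x,0)$. We write $|A|$ for the determinant, $A^\hh$ for the conjugate transpose, and $A^+$ for the pseudoinverse of a matrix; $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The binary entropy function is $H_b$.

\section{Problem Setup and Main Results}\label{sec:setup}

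We use the model of~\cite{JK}. The sender and the relay transmit $\Xv_1\in\mathbb{C}^{t_1}$ and $\Xv_2\in\mathbb{C}^{t_2}$, each under expected average power constraint $P$. The relay and the receiver observe
\begin{align*}
\Yv_2&=G_{21}\Xv_1+\Zv_2,\\
\Yv_3&=G_{31}\Xv_1+G_{32}\Xv_2+\Zv_3,
\end{align*}
where the gain matrices are fixed and known to all nodes, and $\Zv_2\sim\CN(0,I_{r_2})$ and $\Zv_3\sim\CN(0,I_{r_3})$ are independent and i.i.d.\ over time. The sender's codeword is a function of a uniform message $M$, and $\Xv_{2i}$ is a function of $\Yv_2^{i-1}$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. Put
\[
m=\min(t_1,r_2,r_3),\qquad \ell=\min(t_1,t_2,r_3),\qquad
G_{3*}=\begin{bmatrix}G_{31}&G_{32}\end{bmatrix},\qquad
G_{*1}=\begin{bmatrix}G_{21}\\G_{31}\end{bmatrix}.
\]
Let $\mathcal K$ be the set of matrices
\[
K=\begin{bmatrix}K_1&K_{12}\\K_{12}^\hh&K_2\end{bmatrix}\succeq0
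\]
with $\tr K_1\le P$ and $\tr K_2\le P$, and let $K_{1|2}=K_1-K_{12}K_2^+K_{12}^\hh$. For a $t_1\times t_1$ matrix $\Sigma\succeq0$ and an $r_2\times r_2$ matrix $0\preceq S\preceq I$, define
\begin{align}
A(K)&=\log|I+G_{3*}KG_{3*}^\hh|,\qquad d(\Sigma)=\log|I+G_{31}\Sigma G_{31}^\hh|,\notag\\
B(\Sigma,S)&=\inf_{\|\Phi\|<1}\left\{\log\left|G_{*1}\Sigma G_{*1}^\hh+\begin{bmatrix}I&S\Phi\\\Phi^\hh S&I\end{bmatrix}\right|-\log|I-\Phi^\hh\Phi|\right\},\label{eq:B}
\end{align}
where $\Phi$ is $r_2\times r_3$. For $S=0$ the infimum is attained at $\Phi=0$, so the cutset bound~\cite[Th.~4]{CEG},~\cite[Prop.~1]{JK} reads
\[
\Rcs=\max_{K\in\mathcal K}\min\{A(K),\,B(K_{1|2},0)\}.
\]
Our upper bound is the following.

\begin{proposition}[Upper bound]\label{prop:ub}
For all $G_{21},G_{31},G_{32}$, and $P$,
\begin{equation}\label{eq:ub}
C\le\Rub:=\sup_{K\in\mathcal K,\;0\prec S\preceq I}\min\{A(K)+2\log|S|,\;B(K_{1|2},S)\}.
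\end{equation}
\end{proposition}

\begin{remark}
Taking $\Phi=0$ shows that $\Rub\le\Rcs$. The bound is a multiple-antenna evaluation of two of the constraints in~\cite[Th.~1]{EGN}; see Remark~4 there. The minimization over a noise correlation goes back to Sato~\cite{Sato}.
\end{remark}

For the lower bound, let $0\preceq Q\preceq\Sigma$ be the covariance of the part of the input that the relay does not decode, and let the $r_2\times r_2$ matrix $0\preceq\Theta\prec I$ describe the quantizer. Define
\begin{align*}
D&=\log|I+G_{21}\Sigma G_{21}^\hh|-\log|I+G_{21}QG_{21}^\hh|+d(Q),\\
g&=\log|I+(G_{31}^\hh G_{31}+G_{21}^\hh\Theta G_{21})Q|-d(Q),\\
\delta&=-\log|I-\Theta|.
\end{align*}
Here $g\ge0$ is the gain from compression, and $g+\delta$ is the rate of the compression index. A \emph{mode} is a choice of $K\in\mathcal K$, $Q$, and $\Theta$ of one of two types:
\begin{itemize}
\item \emph{coherent}, with $\Sigma=K_{1|2}$ and $F=0$;
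\item \emph{noncoherent}, with $K_{12}=0$, $\Sigma=K_1$, and $F=A(K)-d(K_1)$.
\end{itemize}
Let $\mathcal R\subset\mathbb R^3$ be the convex hull of the triples $(A(K)-\delta,\;D+g,\;D+F-\delta)$ over all modes.

\begin{proposition}[Decode--compress--forward bound, from {\cite[Th.~7]{CEG}}]\label{prop:lb}
For all $G_{21},G_{31},G_{32}$, and $P$,
\[
C\ge\Rdcf:=\sup_{(R_1,R_2,R_3)\in\mathcal R}\min(R_1,R_2,R_3).
\]
\end{proposition}

Our main result says that these two bounds are always close.

\begin{theorem}\label{thm:main}
For all $G_{21},G_{31},G_{32}$, and $P$,
\begin{align}
\Rub-\Rdcf&\le0.31\min(t_1,r_2,r_3),\label{eq:main1}\\
\Rub-\Rdcf&\le\tfrac14\min\bigl(t_1,\max(r_2,t_2),r_3\bigr).\label{eq:main2}
\end{align}
In particular, $\Rub-0.31m\le C\le\Rub$ always, and $\Rub-m/4\le C\le\Rub$ if $t_2\le r_2$.
\end{theorem}

The gap of~\cite{JK} also shrinks if the cutset bound is kept as the reference.

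\begin{theorem}\label{thm:cs}
For all $G_{21},G_{31},G_{32}$, and $P$,
\[
\Rcs-\Rdcf\le0.72\min(t_1,r_2,r_3).
\]
\end{theorem}

We do not claim that the constants in these theorems are optimal. The next two results show the limits of the bounds compared in~\cite{JK}. Recall the partial decode--forward rate
\[
\Rpdf=\sup\min\{I(\Xv_1,\Xv_2;\Yv_3),\;I(\Uv;\Yv_2|\Xv_2)+I(\Xv_1;\Yv_3|\Xv_2,\Uv)\},
\]
with the supremum over all distributions of $(\Uv,\Xv_1,\Xv_2)$ that meet the power constraints.

\begin{proposition}\label{prop:pdf}
For all $t_1,t_2,r_2,r_3\ge1$,
\[
\sup(\Rcs-\Rpdf)=\sup(C-\Rpdf)=m,
\]
where the suprema are over $G_{21},G_{31},G_{32}$, and $P$.
\end{proposition}

\begin{proposition}\label{prop:loose}
Let $t_1=t_2=r_2=r_3=m$, $G_{21}=G_{31}=I$, and $G_{32}=\frac34I$. Then $\Rcs-C>0.4m$ for all sufficiently large $P$.
\end{proposition}

\section{The Upper Bound}\label{sec:ub}

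\subsection{Coupling the Noises (Proof of Proposition~\ref{prop:ub})}

We need a matrix form of the transport argument in~\cite{BWO}.

\begin{lemma}\label{lem:transport}
Let $\Zv\sim\CN(0,I_r)$, and let $V$ be a random vector with $I(\Zv;V)<\infty$. There is a function $\Zv'$ of $(\Zv,V)$ such that $\Zv'\sim\CN(0,I_r)$ is independent of $V$, and $S=\E[\Zv\Zv'^\hh]$ satisfies $0\prec S\preceq I$ and $-2\log|S|\le I(\Zv;V)$.
\end{lemma}

\begin{IEEEproof}
Write $Z_k=(\xi_{2k-1}+\mathrm i\xi_{2k})/\sqrt2$, and let $\delta_j=I(\xi_j;V,\xi^{j-1})$ in nats. The $\delta_j$ sum to $I(\Zv;V)$, so $\xi_j$ almost surely has a conditional density given $(V,\xi^{j-1})$. Apply its conditional distribution function and then the standard normal quantile function to obtain $\eta_j$. This variable is standard normal and independent of $(V,\xi^{j-1})$. Hence the $\eta_j$ are i.i.d.\ and independent of $V$, and $\E[\xi_i\eta_j]=0$ for $i<j$.

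Talagrand's inequality~\cite{Talagrand} states that the quadratic transport cost between a law and $\mathrm N(0,1)$ is at most twice their relative entropy in nats. On the line, the monotone coupling attains this cost. Applying the inequality to the conditional law of $c\xi_j$, $c>0$, and averaging gives
\[
\E(c\xi_j-\eta_j)^2\le c^2-1-2\ln c+2\delta_j.
\]
The choice $c=e^{\delta_j}$ yields $\E[\xi_j\eta_j]\ge e^{-\delta_j}$.

Put $Z_k'=(\eta_{2k-1}+\mathrm i\eta_{2k})/\sqrt2$. The matrix $\E[\Zv\Zv'^\hh]$ is a lower triangular contraction. Its $k$th diagonal entry has real part at least $(e^{-\delta_{2k-1}}+e^{-\delta_{2k}})/2\ge e^{-(\delta_{2k-1}+\delta_{2k})/2}$. Its determinant thus has squared modulus at least $e^{-\sum_j\delta_j}$. By the polar decomposition, multiplying $\Zv'$ by a unitary matrix makes it positive definite.
\end{IEEEproof}

Consider a sequence of codes of rate $R$ with vanishing error probability, so that $n(R-\epsilon_n)\le I(M;\Yv_3^n)$ with $\epsilon_n\to0$. Following~\cite{EGN}, let $V_i=(\Yv_2^{i-1},\Yv_{3,i+1}^n)$. Let $T$ be an independent uniform time index, set $V=(V_T,T)$, and drop the subscript $T$ from the channel variables. Then $\Xv_2$ is a function of $V$, $\Xv_1$ is a function of $(M,V)$, $\Zv_3$ is independent of $(M,V)$, and $\Zv_2$ is independent of $(\Xv_1,\Xv_2)$. The second-moment matrix $K$ of $(\Xv_1,\Xv_2)$ lies in $\mathcal K$.

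Telescoping $h(\Yv_2^{i-1},\Yv_{3,i}^n)$ over $i$ gives
\begin{equation}\label{eq:tele}
h(\Yv_3^n)-h(\Yv_2^n)=n\,[h(\Yv_3|V)-h(\Yv_2|V)].
\end{equation}
The same identity holds conditionally on $M$. Since $h(\Yv_2^n|M)=nh(\Zv_2)$, the conditional version says that
\[
h(\Yv_3^n|M)=n\,[h(\Zv_3)+\delta_0],\qquad\delta_0:=I(\Zv_2;M,V)<\infty.
\]
We bound $h(\Yv_3^n)$ in two ways. The Gaussian maximum entropy bound gives
\begin{equation}\label{eq:mac}
R-\epsilon_n\le A(K)-\delta_0,
\end{equation}
while \eqref{eq:tele} and $h(\Yv_2^n)\le nh(\Yv_2|\Xv_2)$ give
\begin{equation}\label{eq:bc}
R-\epsilon_n\le h(\Yv_2|\Xv_2)+h(\Yv_3|V)-h(\Yv_2|V)-h(\Zv_3)-\delta_0.
\end{equation}

Apply Lemma~\ref{lem:transport} to $\Zv_2$ and $(M,V)$ to obtain $\Zv'$ and $S$ with $-\delta_0\le2\log|S|$. For $\|\Phi\|<1$, let
\[
\tilde\Zv_3=\Phi^\hh\Zv'+(I-\Phi^\hh\Phi)^{1/2}\Zv'',\qquad
\tilde\Yv_3=G_{31}\Xv_1+G_{32}\Xv_2+\tilde\Zv_3,
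\]
where $\Zv''\sim\CN(0,I_{r_3})$ is independent of everything else. Then $(V,\tilde\Yv_3)$ is distributed as $(V,\Yv_3)$, and
\begin{align*}
h(\Yv_3|V)-h(\Yv_2|V)
&=h(\tilde\Yv_3|\Yv_2,V)-h(\Yv_2|\tilde\Yv_3,V)\\
&\le h(\tilde\Yv_3|\Yv_2,\Xv_2)-h(\Zv_2|\tilde\Zv_3,M,V)\\
&\le h(\tilde\Yv_3|\Yv_2,\Xv_2)-h(\Zv_2)+\delta_0-\log|I-\Phi^\hh\Phi|.
\end{align*}
The last step uses $I(\Zv_2;\tilde\Zv_3|M,V)\le I(\Zv';\tilde\Zv_3)$. Substituting in \eqref{eq:bc},
\[
R-\epsilon_n\le h(\Yv_2,\tilde\Yv_3|\Xv_2)-h(\Zv_2)-h(\Zv_3)-\log|I-\Phi^\hh\Phi|.
\]
The noises $\Zv_2$ and $\tilde\Zv_3$ are uncorrelated with the inputs, and $\E[\Zv_2\tilde\Zv_3^\hh]=S\Phi$. Subtract from $(\Yv_2,\tilde\Yv_3)$ its best linear estimate based on $\Xv_2$, and apply the maximum entropy bound. The result is the expression in braces in \eqref{eq:B} with $\Sigma=K_{1|2}$. As $\Phi$ is arbitrary, $R-\epsilon_n\le B(K_{1|2},S)$. Together with \eqref{eq:mac}, this proves Proposition~\ref{prop:ub}.

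\subsection{Evaluation of the Broadcast Term}

The first determinant in \eqref{eq:B} equals $2^{d(\Sigma)}$ times the determinant of a Schur complement. Schur complements are monotone, and therefore
\begin{equation}\label{eq:mono}
B(\Sigma,S)-d(\Sigma)\ \text{is nondecreasing in }\Sigma.
\end{equation}
The infimum in \eqref{eq:B} can be found by the channel enhancement used in~\cite{BLPS} and~\cite[Th.~2]{HGWU}.

\begin{lemma}\label{lem:eig}
Suppose that $0\prec S\preceq I$ or $S=0$. Let $G_2=G_{21}\Sigma^{1/2}$, $G_3=G_{31}\Sigma^{1/2}$, and $\bar S=(I-S^2)^{1/2}$. For $(x,\omega)\in\mathbb C^{t_1}\times\mathbb C^{r_2}$, define the Hermitian forms
\begin{align*}
q_2&=\|x\|^2+\|G_2x\|^2+\|\omega\|^2,\\
q_3&=\|x\|^2+\|G_3x\|^2+\|\bar SG_2x-S\omega\|^2.
\end{align*}
If $\lambda_j$ are the generalized eigenvalues of $q_3$ relative to $q_2$, then
\[
B(\Sigma,S)=\log|I+G_2G_2^\hh|+\sum_j\log^+\lambda_j.
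\]
\end{lemma}

\begin{IEEEproof}
For $S=0$, the nonzero $\lambda_j$ are the eigenvalues of $I+G_2^\hh G_2+G_3^\hh G_3$ relative to $I+G_2^\hh G_2$. They are at least $1$, and the claim follows.

For $S\succ0$, let $H_2=S^{-1}[\,G_2\ \ \bar S\,]$, $H_3=[\,G_3\ \ 0\,]$, and $J_j=I+H_j^\hh H_j$. Let $\Xi\sim\CN(0,I_{t_1+r_2})$ and $\Yv_j'=H_j\Xi+\Zv_j'$ for $j=2,3$, where the noises are jointly proper Gaussian, each is standard, and their cross-covariance is $\Phi$. The expression in braces in \eqref{eq:B} equals $I(\Xi;\Yv_2',\Yv_3')+2\log|S|$. Moreover, $|J_2||S|^2=|I+G_2G_2^\hh|$, and evaluating the forms $J_2$ and $J_3$ at $(x,S\omega-\bar SG_2x)$ gives $q_2$ and $q_3$.

Diagonalize $J_2$ and $J_3$ by a common congruence, and let $J_+$ correspond to the entrywise maximum of the diagonals. Then $\log|J_+|=\log|J_2|+\sum_j\log^+\lambda_j$, so we must show that $\inf_\Phi I(\Xi;\Yv_2',\Yv_3')=\log|J_+|$.

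Let $H_+=(J_+-I+\epsilon I)^{1/2}$ with $\epsilon>0$. The matrices $C_j=H_jH_+^{-1}$ are strict contractions. Both outputs can thus be obtained from $H_+\Xi+\Zv_+$, where $\Zv_+$ is standard, by multiplying by $C_j$ and adding independent noises. This gives $\Phi=C_2C_3^\hh$ and $I(\Xi;\Yv_2',\Yv_3')\le\log|J_++\epsilon I|$.

Conversely, let $\Uv$ be the projection of $\Xi$ onto the orthogonal complement of the span of the generalized eigenvectors with $\lambda_j>1$. For every $\Phi$, we have $I(\Xi;\Yv_2',\Yv_3')\ge I(\Uv;\Yv_2')+I(\Xi;\Yv_3'|\Uv)=\log|J_+|$.
\end{IEEEproof}

\section{Decode--Compress--Forward}\label{sec:dcf}

\subsection{Time Sharing Among Modes (Proof of Proposition~\ref{prop:lb})}

By~\cite[Th.~7]{CEG}, the capacity is at least
\begin{equation}\label{eq:ceg}
\min\bigl\{I(\Xv_1,\Xv_2;\Yv_3)-I(\hat\Yv_2;\Yv_2|\Xv_1,\Xv_2,\Uv,\Yv_3),\;
I(\Uv;\Yv_2|\Xv_2,V)+I(\Xv_1;\hat\Yv_2,\Yv_3|\Xv_2,\Uv)\bigr\}
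\end{equation}
for every distribution $p(v)p(u|v)p(x_1|u)p(x_2|v)p(\hat y_2|x_2,y_2,u)$ such that
\begin{equation}\label{eq:cegc}
I(\hat\Yv_2;\Yv_2|\Xv_2,\Uv,\Yv_3)\le I(\Xv_2;\Yv_3|V).
\end{equation}
The theorem extends to Gaussian channels with power constraints by the usual discretization~\cite{EK}.

For a given mode, take independent $\Xv_2\sim\CN(0,K_2)$, $\Uv'\sim\CN(0,\Sigma-Q)$, $\Xv'\sim\CN(0,Q)$, and $\hat\Zv\sim\CN(0,I-\Theta)$, and set
\[
\Xv_1=K_{12}K_2^+\Xv_2+\Uv'+\Xv',\qquad\Uv=(V,\Uv'),\qquad\hat\Yv_2=\Theta^{1/2}\Yv_2+\hat\Zv.
\]
Here $V=\Xv_2$ in a coherent mode and $V$ is constant in a noncoherent mode. The two terms in \eqref{eq:ceg} become $A(K)-\delta$ and $D+g$, and \eqref{eq:cegc} becomes $g+\delta\le F$.

Now time share among finitely many modes, and denote averages by bars. With probability $1-\pi$, independently of the mode, replace $\hat\Yv_2$ by a constant. Include both random choices in $V$. The rate $\min(\bar A-\pi\bar\delta,\bar D+\pi\bar g)$ is then achievable whenever $\pi(\bar g+\bar\delta)\le\bar F$. Take the largest such $\pi\le1$. If $\pi<1$, then $\bar D+\pi\bar g=\bar D+\bar F-\pi\bar\delta$. In either case the rate is at least $\min(\bar A-\bar\delta,\bar D+\bar g,\bar D+\bar F-\bar\delta)$, as required.

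\subsection{Decoding or Compressing One Row at a Time}

For $0\le\mu<1$, $w\ge0$, and $0\le p<1$, define
\[
f(\mu,w)=\sup_{0<\tau\le1}\log\bigl[(1+w(1-\tau))\,\tau^\mu\bigr],\qquad
w(p)=2^{H_b(\min(p,1/2))}-1.
\]
The function $f$ is nonnegative, nonincreasing in $\mu$, and nondecreasing in $w$. The following scalar inequality is proved in the Appendix.

\begin{lemma}\label{lem:scalar}
Let $0\le\mu<1$, $\kappa\ge\mu/(1-\mu)$, and $w=w(\kappa/(1+\kappa))$. For $a\ge1$ and $0\le b\le a$, put
\[
L=\max\Bigl\{a,\ \sup_{0<\sigma\le1}\sigma^\kappa\bigl(1+(1-\sigma)b\bigr)\Bigr\}\quad\text{if }\kappa<1,
\qquad L=a\quad\text{if }\kappa\ge1.
\]
Then $1+b\le(1+w)L$. Moreover, for all $0<s\le1$ and $t\ge0$, the number
\[
y=\frac{1+\bigl(\sqrt{(1-s)b}+t\sqrt{sa}\bigr)^2}{1+t^2}
\]
satisfies $(1-\mu)\log(y/L)+\mu\log s\le f(\mu,w)$.
\end{lemma}

The next lemma turns the upper bound into a coding scheme.

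\begin{lemma}\label{lem:round}
Let $\Sigma\succeq0$, $0\le\mu<1$, $\nu\ge\mu$, and $\epsilon>0$. Put $\kappa=(2\nu-\mu)/(1-\mu)$ and $w=w(\kappa/(1+\kappa))$. For every $0\prec S\preceq I$, there are $0\preceq Q\preceq\Sigma$ and $0\preceq\Theta\prec I$ such that $D\ge d(\Sigma)$ and
\begin{equation}\label{eq:round}
(1-\mu)D+g-\nu(g+\delta)\ge(1-\mu)B(\Sigma,S)+2\mu\log|S|-mf(\mu,w)-\epsilon.
\end{equation}
The same statement holds with the right-hand side replaced by
\begin{equation}\label{eq:round0}
(1-\mu)B(\Sigma,0)-m(1-\mu)\log(1+w)-\epsilon.
\end{equation}
If $\kappa\ge1$, one can take $\Theta=0$ in both statements.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Reduction to at most $m$ rows.} Use the notation of Lemma~\ref{lem:eig}. Let $\mathcal P$ be the span of the generalized eigenvectors with $\lambda_j>1$, and let $k=\dim\mathcal P$. The form
\[
q_3-q_2=\|G_3x\|^2-\|SG_2x+\bar S\omega\|^2
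\]
is positive definite on $\mathcal P$, so $(x,\omega)\mapsto G_3x$ is injective there. Hence $k\le\min(t_1,r_3)$, and $\mathcal P=\{(W\xi,\Omega\xi):\xi\in\mathbb C^k\}$ for some $W$ and $\Omega$ with $W^\hh W=I_k$. Thus
\begin{equation}\label{eq:ratio}
B(\Sigma,S)=\log|I+G_2G_2^\hh|+\log\frac{|I+W^\hh G_3^\hh G_3W+(\bar SG_2W-S\Omega)^\hh(\bar SG_2W-S\Omega)|}{|I+W^\hh G_2^\hh G_2W+\Omega^\hh\Omega|}.
\end{equation}
If $k=0$, we may take $Q=0$ and $\Theta=0$ and go to Step~3.

Otherwise let $k_0=\min(k,r_2)\le m$. Choose an $r_2\times k_0$ matrix $E$ with orthonormal columns whose range contains that of $G_2W$, rotated so that $E^\hh S^2E=\diag(s_1,\dots,s_{k_0})$. Let $c_1,\dots,c_{k_0}$ be the rows of $E^\hh G_2W$. We can write $\bar SE=E'\diag(\sqrt{1-s_i})$, where $E'$ has orthonormal columns.

Suppose that $S\succ0$, and let $S_1=(I-\bar SEE^\hh\bar S)^{1/2}$. Then $S_1^2\succeq S^2$, so $\prod_is_i=|S_1|^2\ge|S|^2$. Also, $\Omega_1=S_1^{-1}S\Omega$ satisfies $\Omega_1^\hh\Omega_1\preceq\Omega^\hh\Omega$. In an orthonormal basis that extends the columns of $E'$, the matrix $S_1$ is $\diag(\sqrt{s_1},\dots,\sqrt{s_{k_0}},1,\dots,1)$. Let $\omega_i$ be the rows of $\Omega_1$ in this basis, and let $N=\sum_{i>k_0}\omega_i^\hh\omega_i$. Then \eqref{eq:ratio} gives
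\begin{equation}\label{eq:psi}
B(\Sigma,S)\le\log|I+G_2G_2^\hh|+\Psi,\qquad\Psi:=\log|N_3|-\log|N_2|,
\end{equation}
where
\begin{align*}
N_3&=I+N+W^\hh G_3^\hh G_3W+\sum_{i\le k_0}v_i^\hh v_i,\qquad v_i=\sqrt{1-s_i}\,c_i-\sqrt{s_i}\,\omega_i,\\
N_2&=I+N+\sum_{i\le k_0}c_i^\hh c_i+\sum_{i\le k_0}\omega_i^\hh\omega_i.
\end{align*}
If $S=0$, then $\Omega=0$, and \eqref{eq:psi} holds with $s_i=0$, $\omega_i=0$, and $N=0$.

\emph{Step 2: Replacement of the rows.} Call row $i$ \emph{decoded} if $s_i=1$, and \emph{compressed} if $\omega_i=0$ and $s_i>0$. For $i=1,\dots,k_0$ in turn, we change $(s_i,\omega_i)$ to one of these types, keeping the other rows at their current values.

Let $N_3'=N_3-v_i^\hh v_i$ and $N_2'=N_2-\omega_i^\hh\omega_i$, which do not depend on $(s_i,\omega_i)$. For a row vector $u$, write $\|u\|_j^2=u(N_j')^{-1}u^\hh$. Then
\[
\Psi=\log\frac{|N_3'|}{|N_2'|}+\log\frac{1+\|v_i\|_3^2}{1+\|\omega_i\|_2^2}.
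\]
Set
\[
a=\max\Bigl\{1,\ \max_{u\ne0}\frac{\|u\|_3^2}{\|u\|_2^2}\Bigr\},\qquad b=\|c_i\|_3^2.
\]
Since $N_2'\succeq c_i^\hh c_i$, we have $\|c_i\|_2\le1$, and hence $b\le a$. By the triangle inequality, the last ratio in $\Psi$ is at most the number $y$ of Lemma~\ref{lem:scalar} with $s=s_i$ and $t=\|\omega_i\|_2$. When $S=0$, it equals $1+b$.

A decoded row can make this ratio arbitrarily close to $a$. A compressed row with parameter $\sigma$ makes it $1+(1-\sigma)b$. We can therefore choose the new row, with parameter $\sigma_i$ in place of $s_i$, so that $\sigma_i^\kappa$ times the new ratio is arbitrarily close to $L$. If $\kappa\ge1$, we use a decoded row. By Lemma~\ref{lem:scalar},
\[
(1-\mu)\Psi_{\rm old}+\mu\log s_i\le(1-\mu)(\Psi_{\rm new}+\kappa\log\sigma_i)+f(\mu,w)+\epsilon/m.
\]
When $S=0$, the same inequality holds without the term $\mu\log s_i$ and with $(1-\mu)\log(1+w)$ in place of $f(\mu,w)$.

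After the last replacement, let $N_0=N+\sum_{i\le k_0}\omega_i^\hh\omega_i$, using the new rows, and put
\[
Q=\Sigma^{1/2}W(I+N_0)^{-1}W^\hh\Sigma^{1/2}\preceq\Sigma,\qquad\Theta=E\diag(1-\sigma_i)E^\hh.
\]
The final matrices are $N_2=I+N_0+W^\hh G_2^\hh G_2W$ and $N_3=I+N_0+W^\hh(G_3^\hh G_3+G_2^\hh\Theta G_2)W$. Hence $D+g=\log|I+G_2G_2^\hh|+\Psi$ and $\delta=-\sum_i\log\sigma_i$. Summing over the rows shows that $(1-\mu)(D+g-\kappa\delta)$ is at least the right-hand side of \eqref{eq:round}, or at least \eqref{eq:round0} when $S=0$.

\emph{Step 3: Optimization of $Q$.} Keep $\Theta$, and replace $Q$ by a maximizer of $D+g$ over $0\preceq Q\preceq\Sigma$. This preserves the last conclusion. The gain
\[
g=\log\bigl|I+\Theta^{1/2}G_{21}\Cov(\Xv'\mid G_{31}\Xv'+\Zv_3)G_{21}^\hh\Theta^{1/2}\bigr|,\qquad\Xv'\sim\CN(0,Q),
\]
is nondecreasing in $Q$. Comparison with $Q=\Sigma$, where $D=d(\Sigma)$, thus gives $D\ge d(\Sigma)$.

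Next let $\hat G_2=G_{21}Q^{1/2}$ and $\hat G_3=G_{31}Q^{1/2}$. For every vector $u$, the derivative of $D+g$ along $Q^{1/2}(I-tuu^\hh)Q^{1/2}$ at $t=0^+$ is nonpositive. This means that
\[
(I+\hat G_3^\hh\hat G_3+\hat G_2^\hh\Theta\hat G_2)^{-1}\preceq(I+\hat G_2^\hh\hat G_2)^{-1},
\]
that is, $\hat G_3^\hh\hat G_3\succeq\hat G_2^\hh(I-\Theta)\hat G_2$. It follows that $\hat G_2(I+\hat G_3^\hh\hat G_3)^{-1}\hat G_2^\hh\preceq(I-\Theta)^{-1}$, and so $g\le\log|I+\Theta(I-\Theta)^{-1}|=\delta$. Finally,
\[
(1-\mu)D+g-\nu(g+\delta)=(1-\mu)(D+g-\kappa\delta)+(\nu-\mu)(\delta-g),
\]
and the last term is nonnegative.
\end{IEEEproof}

\subsection{The Coherent Gain}

A compression index can be sent only in a noncoherent mode, whereas the upper bound allows correlated inputs. We bound the resulting loss in two ways. Let
\[
\gamma(\mu)=\max_{0\le\rho<1}\bigl[\mu\log(1+\rho)+(1-\mu)\log(1-\rho^2)\bigr]
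=(2-\mu)\log\frac2{2-\mu}+(1-\mu)\log(1-\mu),
\]
where the maximum is attained at $\rho=\mu/(2-\mu)$.

\begin{lemma}\label{lem:coh}
For $K\in\mathcal K$, let $F_0=A(\diag(K_1,K_2))-d(K_1)$. Then, for $0\le\mu<1$,
\[
\Gamma:=\mu A(K)+(1-\mu)d(K_{1|2})-d(K_1)-\mu F_0\le\min\Bigl\{\frac{\mu^2}{1-\mu}F_0,\ \ell\gamma(\mu)\Bigr\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $N=I+G_{31}K_1G_{31}^\hh$, and define
\begin{gather*}
C_1=N^{-1/2}G_{31}K_{12}(K_2^+)^{1/2},\qquad C_2=N^{-1/2}G_{32}K_2^{1/2},\\
J=I+C_2C_2^\hh,\qquad H=J^{-1/2}(C_1C_2^\hh+C_2C_1^\hh)J^{-1/2}.
\end{gather*}
Then $F_0=\log|J|$ and
\[
\Gamma=\mu\log|I+H|+(1-\mu)\log|I-C_1C_1^\hh|,
\]
where both matrices are positive definite. Also, $\tr H=2\operatorname{Re}\tr(C_1^\hh J^{-1}C_2)$. If $b_j$ are the eigenvalues of $C_2C_2^\hh$, the nonzero singular values of $J^{-1}C_2$ are among the numbers $\sqrt{b_j}/(1+b_j)$.

Using $\ln|I+X|\le\tr X$ and completing the square in $C_1$,
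\[
\Gamma\ln2\le\mu\tr H-(1-\mu)\tr(C_1C_1^\hh)\le\frac{\mu^2}{1-\mu}\sum_j\frac{b_j}{(1+b_j)^2}\le\frac{\mu^2}{1-\mu}\sum_j\ln(1+b_j).
\]
This is the first bound.

For the second, note that $C_1$ has rank at most $\ell$. Let $\ell\rho$ be the sum of its singular values, so that $0\le\rho<1$. By concavity, $\log|I-C_1C_1^\hh|\le\ell\log(1-\rho^2)$. Since $\|J^{-1}C_2\|\le1/2$, we have $\tr H\le\ell\rho$. The form $H$ vanishes on the kernel of $C_1^\hh J^{-1/2}$, so it has at most $\ell$ positive eigenvalues $x_j$ and at most $\ell$ negative eigenvalues $-y_j$. Padding with zeros,
\[
|I+H|=\prod_{j=1}^\ell(1+x_j)(1-y_j)\le\prod_{j=1}^\ell(1+x_j-y_j)\le(1+\rho)^\ell.
\]
Hence $\Gamma\le\ell\gamma(\mu)$.
\end{IEEEproof}

\subsection{Additive Gaps (Proofs of Theorems~\ref{thm:main} and~\ref{thm:cs})}

The constants come from two inequalities in one variable, which are proved in the Appendix.

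\begin{lemma}\label{lem:num}
Let $p(\mu)=\mu(1+\mu)/(1-\mu+2\mu^2)$.
\begin{itemize}
\item[(a)] $f(\mu,w(p(\mu)))\le0.31$ for $0\le\mu<1$.
\item[(b)] $f(\mu,w(\mu))+\gamma(\mu)\le1/4$ for $0\le\mu\le1/2$.
\end{itemize}
\end{lemma}

For $\nu\ge\mu$, denote by $\Lambda(\mu,\nu)$ the number $f(\mu,w)$ in Lemma~\ref{lem:round}. It is nondecreasing in $\nu$, and
\[
\Lambda(\mu,\mu)=f(\mu,w(\mu)),\qquad\Lambda\Bigl(\mu,\frac\mu{1-\mu}\Bigr)=f(\mu,w(p(\mu))).
\]

The convex set $\mathcal R$ does not meet the open orthant $(\Rdcf,\infty)^3$. There are thus weights $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum $1$ such that every mode satisfies
\begin{equation}\label{eq:sep}
\Rdcf\ge\alpha_1(A-\delta)+\alpha_2(D+g)+\alpha_3(D+F-\delta).
\end{equation}
Let $\nu=\alpha_1+\alpha_3$. Fix $K\in\mathcal K$ and $0\prec S\preceq I$, and let $R$ be the minimum in \eqref{eq:ub}. If $\alpha_1=1$, a coherent mode with $\Theta=0$ gives $\Rdcf\ge A(K)\ge R$. We may therefore assume that $\alpha_1<1$. For every $\mu\in[0,1)$,
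\begin{equation}\label{eq:Rmu}
R\le\mu A(K)+(1-\mu)B(K_{1|2},S)+2\mu\log|S|.
\end{equation}

For a coherent mode with covariance $K$, the right-hand side of \eqref{eq:sep} is $\alpha_1A(K)+(1-\alpha_1)D+g-\nu(g+\delta)$. Lemma~\ref{lem:round} with $\Sigma=K_{1|2}$ and $\mu=\alpha_1$, together with \eqref{eq:Rmu}, gives
\begin{equation}\label{eq:co}
R-\Rdcf\le m\Lambda(\alpha_1,\nu).
\end{equation}

For a noncoherent mode with covariance $\diag(K_1,K_2)$, the right-hand side of \eqref{eq:sep} is
\[
d(K_1)+\nu F_0+(1-\alpha_1)(D-d(K_1))+g-\nu(g+\delta).
\]
Take any $\mu\in[\alpha_1,\nu]$ with $\mu<1$, and apply Lemma~\ref{lem:round} with $\Sigma=K_1$. Because $D\ge d(K_1)$, we may lower the coefficient $1-\alpha_1$ to $1-\mu$. Using \eqref{eq:mono} in the second line,
\begin{align*}
\Rdcf&\ge d(K_1)+\nu F_0+(1-\mu)[B(K_1,S)-d(K_1)]+2\mu\log|S|-m\Lambda(\mu,\nu)\\
&\ge d(K_1)+\nu F_0+(1-\mu)[B(K_{1|2},S)-d(K_{1|2})]+2\mu\log|S|-m\Lambda(\mu,\nu).
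\end{align*}
Subtracting this from \eqref{eq:Rmu} yields, with $\Gamma$ as in Lemma~\ref{lem:coh},
\begin{equation}\label{eq:nc}
R-\Rdcf\le m\Lambda(\mu,\nu)+\Gamma-(\nu-\mu)F_0.
\end{equation}

\emph{Proof of \eqref{eq:main1}.} If $\nu\le\alpha_1/(1-\alpha_1)$, then \eqref{eq:co} gives
\begin{equation}\label{eq:final}
R-\Rdcf\le m\Lambda\Bigl(\mu,\frac\mu{1-\mu}\Bigr)
\end{equation}
with $\mu=\alpha_1$. Otherwise let $\mu=\nu/(1+\nu)$, which lies in $[\alpha_1,\nu]$. Then $\nu=\mu/(1-\mu)$ and $\nu-\mu=\mu^2/(1-\mu)$, so \eqref{eq:nc} and the first bound in Lemma~\ref{lem:coh} give \eqref{eq:final} again. Apply Lemma~\ref{lem:num}(a) and take the supremum over $(K,S)$.

\emph{Proof of \eqref{eq:main2}.} If $\alpha_1\ge1/2$, then \eqref{eq:co} and Lemma~\ref{lem:num}(b) give $R-\Rdcf\le mf(1/2,1)\le m/4$. Otherwise let $\mu=\min(\nu,1/2)$. Then $\Lambda(\mu,\nu)=f(\mu,w(\mu))$, since $w$ is constant on $[1/2,1)$. By \eqref{eq:nc}, the second bound in Lemma~\ref{lem:coh}, and Lemma~\ref{lem:num}(b),
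\[
R-\Rdcf\le mf(\mu,w(\mu))+\ell\gamma(\mu)\le\tfrac14\max(m,\ell).
\]
As $\max(m,\ell)=\min(t_1,\max(r_2,t_2),r_3)$, Theorem~\ref{thm:main} is proved.

\emph{Proof of Theorem~\ref{thm:cs}.} Let $R=\min\{A(K),B(K_{1|2},0)\}$. Repeat the proof of \eqref{eq:main1} with $S=0$, omitting the terms $2\mu\log|S|$ and using \eqref{eq:round0}. In place of \eqref{eq:final} we obtain, for some $\mu\in[0,1)$,
\[
R-\Rdcf\le m(1-\mu)H_b\bigl(\min(p(\mu),1/2)\bigr).
\]
For $\mu\ge1/3$, this is at most $2m/3$. For $\mu\le1/3$, we have $p(\mu)\le3\mu/2\le1/2$, because the first inequality is equivalent to $(1-2\mu)(1-3\mu)\ge0$. The tangent of $H_b$ at $4/11$ gives $H_b(p)\le\log(11/7)+p\log(7/4)$. The coefficient of $m$ is therefore at most
\[
(1-\mu)(0.653+1.212\mu)\le\frac{1.865^2}{4\cdot1.212}<0.72.
\]

\subsection{Partial Decode--Forward (Proof of Proposition~\ref{prop:pdf})}

A coherent mode with $\Theta=0$ shows that $\Rpdf\ge\min\{A(K),D\}$. Lemma~\ref{lem:round} with \eqref{eq:round0}, $\mu=0$, and $\nu=1/2$ has $\kappa=w=1$, and it provides $Q$ with $D\ge B(K_{1|2},0)-m-\epsilon$. Hence $C-\Rpdf\le\Rcs-\Rpdf\le m$.

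For the other direction, let $G_{21}$ and $G_{31}$ have $I_m$ in the upper left corner and zeros elsewhere. Then $I(\Uv;\Yv_2|\Xv_2)=I(\Uv;\Yv_3|\Xv_2)$ for every input distribution, so
\[
\Rpdf\le\sup I(\Xv_1;\Yv_3|\Xv_2)=m\log(1+P/m).
\]
Consider the noncoherent mode with $Q=K_1=(P/m)\diag(I_m,0)$, $K_2=(P/t_2)I$, and $\Theta=\theta I$. As $\|G_{32}\|\to\infty$, both $A$ and $F$ tend to infinity. For large $\|G_{32}\|$ we thus have $C\ge D+g=m\log(1+(1+\theta)P/m)$. Taking $\theta$ close to $1$ and $P$ large makes $C-\Rpdf$ arbitrarily close to $m$.

\subsection{Looseness of the Cutset Bound (Proof of Proposition~\ref{prop:loose})}

Let $P_0=P/m$. The choice $K_1=K_2=P_0I$ and $K_{12}=0.22P_0I$ gives $\Rcs\ge m\log(1.8925P_0)$.

To bound $\Rub$ from above, fix $\Phi=0.6I$ in \eqref{eq:B}. Both terms in \eqref{eq:ub} are then concave in $(K,S)$. They are also invariant when $K_1$, $K_2$, $K_{12}$, and $S$ are conjugated by a common unitary matrix. By averaging over the unitary group, we may take all four to be multiples of $I$. Neither term decreases if we then pass to $K_1=K_2=P_0I$ and $K_{12}=\rho P_0I$ with $0\le\rho\le1$. Writing $S=\sqrt s\,I$,
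\[
2^{\Rub/m}\le2+P_0\sup_{\rho,s}\min\bigl\{s(1.5625+1.5\rho),\ 3.125(1-\rho^2)(1-0.6\sqrt s)\bigr\}.
\]
Suppose that the first term exceeds $1.43$. Then
\[
\sqrt s>\sqrt{\frac{1.43}{1.5625+1.5\rho}}\ge0.9468-0.353\rho,
\]
by convexity and the tangent at $\rho=0.2$. The second term is then at most $3.125(0.432+0.212\rho-0.432\rho^2)<1.432$. Hence $C\le m\log(2+1.432P_0)$. The claim follows from $\log(1.8925/1.432)>0.402$.

\section{Computation of the Capacity Bounds}\label{sec:comp}

The Schur complement $K_{1|2}$ is matrix concave in $K$, and the log-determinant is concave and increasing. For each $\Phi$, the expression in \eqref{eq:B} with $\Sigma=K_{1|2}$ is therefore concave in $(K,S)$, and so is its infimum. Thus \eqref{eq:ub} maximizes a concave function over a convex set, as the cutset bound does, with one additional $r_2\times r_2$ matrix variable. By Lemma~\ref{lem:eig}, each evaluation of $B$ is a generalized eigenvalue problem of order $t_1+r_2$.

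No optimization of the lower bound is needed to approximate the capacity. Theorem~\ref{thm:main} places $C$ within $0.155m$ bits of $\Rub-0.155m$, and within $m/8$ bits of $\Rub-m/8$ if $t_2\le r_2$.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:scalar}]
If $\kappa=0$, then $\mu=w=0$ and $L=\max(a,1+b)$, so the first claim holds. If $\kappa>0$, let $\sigma_0=\min(\kappa,1)^{1/(1+\kappa)}$. Direct substitution gives $\sigma_0^{-\kappa}+\sigma_0=1+w$. Since $b\le a\le L$, the definition of $L$ implies that
\begin{equation}\label{eq:opt}
1+(1-\sigma)b\le L\sigma_0^{-\kappa}+(\sigma_0-\sigma)L=L(1+w-\sigma),\qquad0\le\sigma\le\sigma_0.
\end{equation}
Setting $\sigma=0$ proves the first claim.

For the second, put $z=y/L$. We may assume that $z>1$, since $f\ge0$. By the Cauchy--Schwarz inequality and $a\le L$,
\[
\bigl(\sqrt{(1-s)b}+t\sqrt{sa}\bigr)^2\le\frac{(1-s)b}{1-s/z}+yt^2.
\]
Hence
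\begin{equation}\label{eq:equiv}
zL=y\le1+(1-\sigma)b,\qquad\sigma:=\frac{s(z-1)}{z-s}\in(0,1].
\end{equation}
For $\kappa=0$, this contradicts $z>1$, so let $\kappa>0$. As $s/z=\sigma/(z-1+\sigma)$, the quantity to be bounded is
\[
\psi(z,\sigma)=\log z+\mu\log\frac{\sigma}{z-1+\sigma}.
\]

Suppose that $\sigma\le\sigma_0$. By \eqref{eq:opt} and \eqref{eq:equiv}, $z-1+\sigma\le w$. With $\tau=\sigma/(z-1+\sigma)$, we get $z=1+(z-1+\sigma)(1-\tau)\le1+w(1-\tau)$, and so $\psi(z,\sigma)\le f(\mu,w)$.

Suppose instead that $\sigma>\sigma_0$. Then $\kappa<1$ and $\sigma_0\ge\kappa\ge\mu$, and \eqref{eq:equiv} gives $z\le\sigma^{-\kappa}$. For $\sigma\ge\mu$ and $z\ge1$, the derivative $\partial\psi/\partial z$ has the sign of $(1-\mu)(z-1)+\sigma-\mu\ge0$. Along the curve $z=\sigma^{-\kappa}$, the derivative of $\psi$ with respect to $\log\sigma$ is
\[
\frac{[\mu-\kappa(1-\mu)](z-1)-\kappa(\sigma-\mu)}{z-1+\sigma}\le0.
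\]
Therefore $\psi(z,\sigma)\le\psi(\sigma_0^{-\kappa},\sigma_0)$. The last pair satisfies $z-1+\sigma=w$, so the argument of the previous paragraph applies to it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:num}]
We reduce both claims by convexity to finitely many evaluations. Maximizing over all $\tau>0$ in the definition of $f$ gives
\[
f(\mu,w)\le\bar f(\mu,w):=(1+\mu)\log\frac{1+w}{1+\mu}+\mu\log\frac\mu w,
\]
with $\bar f(0,w)=\log(1+w)$. The function $f(\mu,e^u)$ is a supremum of jointly convex functions of $(\mu,u)$, so it is jointly convex. It is also nondecreasing in $u$. The function $\gamma$ is convex, being a supremum of affine functions.

With $x=(1-p)/p$, the second derivative of $2^{H_b(p)}$ has the sign of $(\ln x)^2-(1+x)^2/x$, which is negative. Hence $w$ and $\ln w$ are concave on $(0,1/2]$. For $0<q<1/2$ and $0\le p\le1/2$, the tangent of $\ln w$ at $q$ gives
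\[
w(p)\le w_q(p):=w(q)\exp\Bigl[(p-q)\Bigl(1+\frac1{w(q)}\Bigr)\ln\frac{1-q}q\Bigr].
\]
Consequently, $f(\mu,w_q(\mu))+\gamma(\mu)$ is convex in $\mu$. Since
\[
p''(\mu)=\frac{4(1-3\mu-3\mu^2+3\mu^3)}{(1-\mu+2\mu^2)^3}>0\qquad\text{for }0\le\mu\le0.275,
\]
the function $f(\mu,w_q(p(\mu)))$ is convex on $[0,0.275]$, where $p(\mu)<1/2$. On any subinterval, each of these functions is at most the larger of its endpoint values. The following tables list the endpoint values, with $\bar f$ in place of $f$, to four decimals.

\begin{center}
\begin{tabular}[t]{cccc}
\multicolumn{4}{c}{(a) $\bar f(\mu,w_q(p(\mu)))$}\\\hline
interval of $\mu$&$q$&left&right\\\hline
$[0,0.14]$&0.12&0.2673&0.2937\\
$[0.14,0.21]$&0.25&0.2823&0.3085\\
$[0.21,0.25]$&0.32&0.3055&0.3072\\
$[0.25,0.275]$&0.38&0.3047&0.2960\\\hline
\end{tabular}
\qquad
\begin{tabular}[t]{cccc}
\multicolumn{4}{c}{(b) $\bar f(\mu,w_q(\mu))+\gamma(\mu)$}\\\hline
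interval of $\mu$&$q$&left&right\\\hline
$[0,0.15]$&0.10&0.2315&0.2369\\
$[0.15,0.24]$&0.20&0.2192&0.2441\\
$[0.24,0.31]$&0.28&0.2420&0.2485\\
$[0.31,0.37]$&0.34&0.2481&0.2497\\
$[0.37,0.43]$&0.40&0.2495&0.2481\\
$[0.43,0.50]$&0.46&0.2480&0.2475\\\hline
\end{tabular}
\end{center}

This proves (b), and it proves (a) for $\mu\le0.275$. For $0.275\le\mu\le0.29$, we have $p(\mu)<0.43$ and $w(p(\mu))<0.981$, so monotonicity gives the bound $\bar f(0.275,0.981)<0.307$. For $\mu\ge0.29$, it gives $\bar f(0.29,1)<0.299$.
\end{IEEEproof}

\end{document}
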